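\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bone}{{\mathrm{b}1}}
\newcommand{\binf}{{\mathrm{b}\infty}}
\newcommand{\bnuc}{{\mathrm{b}*}}
\newcommand{\uo}{\underline{\omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact asymptotics and the price of semidefinite relaxation for computable bounds on block-sparsity recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much is lost when the goodness measures of Tang and Nehorai for block-sparsity recovery are replaced by their computable semidefinite lower bounds. For Gaussian sensing matrices, we derive exact asymptotic formulas for both goodness measures, for both lower bounds, and for the sparsity levels that they certify. The block length may be fixed or may grow. The relaxation changes the formulas in only one way: the length of a Gaussian vector is replaced by a singular value of a square Gaussian matrix. As the main consequence, the relaxation asymptotically costs at most a factor of two in sparsity, whatever the block length and the measurement ratio, and the constant two is sharp. For long blocks, the loss decreases from $2$ to $3\pi/8$ as the measurement ratio increases from zero to one. In that regime Gaussian matrices asymptotically maximize the unrelaxed sparsity level, so the computable bound undervalues an optimal design.

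\medskip\noindent
\textbf{Keywords} Block-sparsity recovery $\cdot$ Compressive sensing $\cdot$ Random matrices $\cdot$ Semidefinite programming
\end{abstract}

\section{Introduction}

Signals in array processing, radar, and multi-band sampling often consist of $p$ blocks of length $n$, of which only $k$ are non-zero. Such a signal $x\in\R^{np}$ is commonly estimated from measurements
\begin{equation}
y=Ax+w,\qquad A\in\R^{m\times np},
\end{equation}
by minimizing the sum of the Euclidean norms of its blocks. Tang and Nehorai \cite{TN} bound the largest block of the estimation error in terms of two goodness measures, $\omega_2(A,2k)$ and $\omega_\binf(A^TA,2k)$. Both are positive exactly when $2k$ is below a threshold $s^*$. For $n=1$ these quantities are efficiently computable. For longer blocks, \cite{TN} substitutes lower bounds $\uo_2$, $\uo_\binf$, and $s_*$, obtained from semidefinite programs and fixed point iteration.

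We ask how large the resulting loss is for a typical sensing matrix. The experiments of \cite{TN}, which use Gaussian matrices, report the lower bounds alone. The probabilistic analysis there concerns the unrelaxed measures and leaves the constants unspecified. No dimension-free comparison holds for all matrices, since $s^*/s_*$ can be of order $\sqrt n$ (see Section \ref{sec:loss}). The question also bears on sensing matrix design, for which the lower bounds were proposed as a criterion.

Our contributions are as follows. First, we find the limits of all six quantities for Gaussian matrices, assuming only that $m/(n+\log p)\to\infty$ and that $m/(np)$ stays below a constant less than one. Second and most important, we prove that, uniformly in $s$ and in probability,
\[
\omega_\diamond(Q,2s)-o(1)\le\uo_\diamond(Q,s)\le\omega_\diamond(Q,s),\qquad s_*\le s^*\le(2+o(1))\,s_*,
\]
where $\omega_\diamond(Q,s)$ is either measure. The factor two cannot be improved. Finally, we evaluate the loss for long blocks. For example, when $m=np/2$ and $n,p\to\infty$, a Gaussian matrix has $s^*\sim\sqrt p$, which is asymptotically the largest value of any matrix, while the semidefinite program reports about $0.75\sqrt p$.

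Earlier results on such conditions give orders of magnitude. The order $\sqrt{m/(n+\log p)}$ is obtained in \cite{TN}. Square-root limits for verifiable conditions are proved in \cite{JN} for ordinary sparsity and in \cite{JKNP} for block-sparsity. The block coherence \cite{EKB}, which corresponds to one feasible point of the semidefinite program, is bounded for random subspaces in \cite{CTX}. Precise phase transitions are known for recovery itself \cite{Stojnic,DJM}, but they occur at sparsity proportional to $m/n$ and do not describe what can be certified. We know of no earlier determination of the relaxation loss for random matrices.

Several of our tools come from other work. For fixed $n$ and a fixed measurement ratio, the problem for a single block, averaged over its directions, is a LASSO-type problem. Such problems can be treated by approximate message passing \cite{BM,BMN} or by Gaussian comparison for matrix variables \cite{MCGMT}. Our version uses the conditioning technique of Bolthausen \cite{Bolthausen}, with orthogonal martingale increments as in Montanari \cite{Montanari}. An averaged and approximate solution is not yet a certificate, because the relaxation imposes spectral norm constraints on every pair of blocks. We close this gap, uniformly in $n$, with a concentration argument and a nuclear norm analogue of the inequality of Kashin \cite{Kashin}.

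The paper is arranged as follows. Section \ref{sec:not} recalls the measures and their relaxations. Section \ref{sec:limits} states the limits, and Section \ref{sec:loss} compares them. In Section \ref{sec:cert}, we construct the certificates behind these results. Section \ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Notations, Goodness Measures, and Their Relaxations}\label{sec:not}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\sigma_k$ for the $k$th largest singular value. An \emph{isometry} is a matrix with orthonormal columns. For a vector with blocks $z_j\in\R^n$ and a matrix with blocks $Z_j\in\R^{n\times r}$, put
\[
\|z\|_\bone=\sum_j\|z_j\|_2,\qquad \|z\|_\binf=\max_j\|z_j\|_2,\qquad \|Z\|_\bnuc=\sum_j\|Z_j\|_*.
\]
The map $S_\lambda$ replaces each singular value $\sigma$ of each block by $(\sigma-\lambda)_+$. It is the proximal map of $\lambda\|\cdot\|_\bnuc$, and the blocks of $Z-S_\lambda(Z)$ have spectral norm at most $\lambda$.

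Let $(Q,\diamond)$ be $(A,2)$ or $(A^TA,\binf)$, and let $Q_j$ be the $j$th group of $n$ columns of $Q$. For $s>1$, the quantities defined in \cite{TN} are
\[
\omega_\diamond(Q,s)=\min\{\|Qz\|_\diamond:\|z\|_\binf=1,\ \|z\|_\bone\le s\},\qquad
s^*=\min_{Az=0,\ z\ne0}\frac{\|z\|_\bone}{\|z\|_\binf}.
\]
For a matrix $P$ of the same size as $Q_i$, let $\mu_i(P)=\max_j\|\delta_{ij}I-Q_j^TP\|_2$. Let $\nu(P)=\|P\|_2$ when $Q=A$. When $Q=A^TA$, let $\nu(P)=\sum_l\|P_l\|_2$, summed over the $n\times n$ blocks of $P$. The relaxed threshold is given by $1/s_*=\max_i\min_P\mu_i(P)$ and is the same for both choices of $Q$.

For $s<s_*$, it is shown in \cite{TN} that the function
\[
\eta\mapsto\max_i\min_P\{s\eta\mu_i(P)+\nu(P)\}
\]
has a unique positive fixed point $\eta^*$, that its value at $\eta>0$ is at most $\eta$ exactly when $\eta\ge\eta^*$, and that $1/\eta^*\le\omega_\diamond(Q,s)$. We write $\uo_\diamond(Q,s)=1/\eta^*$, and put $\uo_\diamond(Q,s)=0$ for $s\ge s_*$. The value is at most $\eta$ if and only if each $i$ admits a $P$ with $\nu(P)\le\eta(1-s\mu_i(P))$. Hence
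\begin{equation}\label{eq:relaxed}
\uo_\diamond(Q,s)=\min_i\sup_{P\ne0}\frac{(1-s\mu_i(P))_+}{\nu(P)}.
\end{equation}
Both $\omega_\diamond$ and $\uo_\diamond$ are non-increasing in $s$.

A \emph{Gaussian matrix} has independent real $\mathcal N(0,1/m)$ entries unless another variance is given. We set
\[
\alpha=\frac m{np},\qquad \gamma=\sqrt{\frac nm},\qquad\text{so that}\quad p\gamma^2=\frac1\alpha.
\]
All limits are taken along a sequence of dimensions satisfying
\begin{equation}\label{eq:regime}
\frac m{n+\log p}\to\infty,\qquad \limsup\alpha<1.
\end{equation}
In particular, $p\to\infty$ and $\gamma\to0$. ``With high probability'' means with probability tending to one, and $o_P$, $O_P$ refer to convergence and boundedness in probability. Positive constants $c,C$ do not depend on the dimensions.

\section{Exact Asymptotics for Gaussian Sensing Matrices}\label{sec:limits}

In this section, we express the measures and their relaxations through the same one-dimensional formulas.

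\begin{definition}\label{def:limits}
For $r\in\{1,n\}$, let $G_r\in\R^{n\times r}$ have independent $\mathcal N(0,1/n)$ entries, and let $\xi_r$ be one of its $r$ singular values, chosen uniformly. Define
\begin{align*}
D_r(\theta)&=\E(\xi_r-\theta)_+^2,&
\phi_r(\theta)&=\sqrt{(1-D_r(\theta)/\alpha)_+},\\
\Omega_r(t)&=\sup_{\theta>0}\,(\phi_r(\theta)-t\theta)_+,&
T_r&=\sup_{\theta>0}\,\phi_r(\theta)/\theta.
\end{align*}
For $q\in(0,1)$, define $\kappa_r(q)$ by $\PP\{\|G_r\|_2>\kappa_r(q)\}=q$.
\end{definition}

\begin{theorem}\label{thm:two}
Let $A$ be Gaussian and assume \eqref{eq:regime}. Then, in probability,
\[
\sup_{s>1}|\omega_2(A,s)-\Omega_1(\gamma s)|\to0,\qquad
\sup_{s>1}|\uo_2(A,s)-\Omega_n(\gamma s)|\to0.
\]
Moreover,
\[
s^*=(1+o_P(1))\,T_1\sqrt{m/n},\qquad s_*=(1+o_P(1))\,T_n\sqrt{m/n}.
\]
\end{theorem}

The proof is in Appendix \ref{pf:two}. The second measure, which governs the block versions of the Dantzig selector and the LASSO, has a piecewise linear limit.

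\begin{theorem}\label{thm:inf}
Under the same assumptions, let $q=p^{-1}\sqrt{m/(n+\log p)}$. Then, in probability,
\begin{align*}
\sup_{s>1}|\omega_\binf(A^TA,s)-(1-\kappa_1(q)\gamma s)_+|&\to0,\\
\sup_{s>1}|\uo_\binf(A^TA,s)-(1-\kappa_n(q)\gamma s)_+|&\to0.
\end{align*}
\end{theorem}

The proof is in Appendix \ref{pf:inf}. By comparison, the lower bound on $\omega_\binf$ given in \cite{TN} for subgaussian matrices is of order $1/s$. Where the limit in Theorem \ref{thm:inf} vanishes, the measure tends to zero, although it remains positive up to $s^*$.

\section{The Loss of the Semidefinite Relaxation}\label{sec:loss}

In this section, we compare the formulas for $r=1$ and $r=n$. The proofs are collected in Appendix \ref{pf:loss}. The starting point is an inequality valid for every block length.

\begin{proposition}\label{pro:compare}
For all $n\ge1$ and $\theta>0$,
\[
D_n(2\theta)\le D_1(\theta)\le D_n(\theta),
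\]
and the second inequality is strict for $n\ge2$. Consequently, $\Omega_1(2t)\le\Omega_n(t)\le\Omega_1(t)$ and $T_n\le T_1\le2T_n$.
\end{proposition}

\begin{theorem}\label{thm:factor}
Let $A$ be Gaussian and assume \eqref{eq:regime}. Then $s^*\le(2+o_P(1))s_*$. For both measures, uniformly in $s>1$,
\[
\omega_\diamond(Q,2s)-o_P(1)\le\uo_\diamond(Q,s)\le\omega_\diamond(Q,s).
\]
\end{theorem}

The next corollary shows that the constant is sharp.

\begin{corollary}\label{cor:regimes}
Under the assumptions of Theorem \ref{thm:factor}, the following limits hold in probability.
\begin{enumerate}
\item If $n\ge2$ is fixed and $\alpha\to\alpha_0\in(0,1)$, then $s^*/s_*$ tends to a constant in $(1,2]$.
\item Suppose $n\to\infty$ and $\alpha\to\alpha_0\in(0,1)$. Then $\gamma s^*\to(1-\alpha_0)^{-1/2}$ and, for $t>0$, $\omega_2(A,t/\gamma)\to(\sqrt{1+\alpha_0t^2}-t)_+$. Moreover,
\[
\frac{s^*}{s_*}\to\Lambda(\alpha_0)=\sqrt{\frac{\alpha_0\theta_0}{(1-\alpha_0)\,\E(\xi-\theta_0)_+}},
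\]
where $\xi$ has density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$ and $\E[\xi(\xi-\theta_0)_+]=\alpha_0$. The function $\Lambda$ decreases from $\Lambda(0+)=2$ to $\Lambda(1-)=3\pi/8$.
\item Suppose $\alpha\to0$. Then $s^*/s_*\to2$ if $\log(1/\alpha)=o(n)$, and $s^*/s_*\to1$ if $n=o(\log(1/\alpha))$.
\item If $\log p=o(n)$, then $\omega_\binf(A^TA,t/\gamma)\to(1-t)_+$ and $\uo_\binf(A^TA,t/\gamma)\to(1-2t)_+$ for $t>0$. If $n=o(\log p)$, then $\omega_\binf-\uo_\binf\to0$ uniformly in $s$.
\end{enumerate}
\end{corollary}

The number $8/(3\pi)=\E\xi$ also governs the little Grothendieck problem over large orthogonal groups \cite{BKS}.

To interpret part 2, we record a Welch-type bound. Its proof is a standard trace argument; compare the limits of performance in \cite{JN,JKNP}.

\begin{proposition}\label{pro:welch}
Every $A\in\R^{m\times np}$ with $\alpha<1$ satisfies $s^*\le1+\sqrt{(p-1)\alpha/(1-\alpha)}$.
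\end{proposition}

Gaussian matrices with long blocks attain this bound asymptotically. For $\alpha=1/2$ they have $s^*\sim\sqrt p$ and $s_*\sim\sqrt p/\Lambda(1/2)$, where $\Lambda(1/2)\approx1.33$. Now let $A$ be the Kronecker product of an equiangular tight frame of $p$ vectors in $\R^{p/2}$ with $I_n$, as in \cite{CTX}. The choice $P=A_i$ gives $s_*\ge\sqrt{p-1}$. The two designs thus have asymptotically the same $s^*$, but the computable criterion scores the second about one third higher.

Theorem \ref{thm:factor} fails for arbitrary matrices, because Euclidean subspaces of $\ell_1$ are badly complemented. Take $p=2^n+1$, and let the kernel of $A$ consist of the vectors with first block $v\in\R^n$ and remaining blocks $2^{-n}\sqrt n\,\ip uv\,e_1$, $u\in\{\pm1\}^n$. Khintchine's inequality gives $s^*\ge1+\sqrt{n/2}$. The matrices $2^{-n}\sqrt n\,e_1u^T$ have total nuclear norm $n$, so Lemma \ref{lem:test} below gives $s_*\le2$.

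\section{Construction of Asymptotically Optimal Certificates}\label{sec:cert}

In this section, we treat two cases in parallel. In the \emph{exact case}, $r=1$, $\omega^{(r)}_\diamond(s)=\omega_\diamond(Q,s)$, and $s^{(r)}=s^*$. In the \emph{relaxed case}, $r=n$, $\omega^{(r)}_\diamond(s)=\uo_\diamond(Q,s)$, and $s^{(r)}=s_*$. For matrices with $r$ columns, $X\approx Y$ means $\|X-Y\|_F=o_P(\sqrt r)$. Except in Lemma \ref{lem:test}, $A$ is Gaussian and \eqref{eq:regime} holds.

\subsection{Upper Bounds from Test Matrices}

\begin{lemma}\label{lem:test}
Let $H$ consist of the first $r$ columns of $A_1$, and let $B=[A_2,\dots,A_p]$. For $Z\in\R^{n(p-1)\times r}$, put $R=H-BZ$ and $s_Z=1+\|Z\|_\bnuc/r$. For $s\ge s_Z$,
\[
\omega_2^{(r)}(s)\le\|R\|_F/\sqrt r,\qquad
\omega_\binf^{(r)}(s)\le\max_l\|A_l^TR\|_F/\sqrt r.
\]
If $R=0$, then $s^{(r)}\le s_Z$. If $A$ is Gaussian and \eqref{eq:regime} holds, then with high probability every $Z$ satisfies
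\begin{equation}\label{eq:testthr}
\gamma s^{(r)}\le\gamma s_Z+C\|R\|_F/\sqrt r.
\end{equation}
\end{lemma}

See Appendix \ref{pf:test} for the proof.

\subsection{Lower Bounds from an Averaged Problem}

For a deterministic $\lambda>0$, which may depend on the dimensions, define
\[
\cP=\{P\in\R^{m\times r}:\|P\|_2\le1,\ \|A_j^TP\|_2\le\lambda\text{ for all }j\},\qquad
w_\lambda=\frac1r\,\E_H\max_{P\in\cP}\ip HP.
\]
Here $H\in\R^{m\times r}$ is Gaussian and independent of $A$. This single average controls every direction in every block.

\begin{lemma}\label{lem:uniform}
For fixed $\epsilon>0$, with high probability $s^{(r)}\ge(w_\lambda-\epsilon)/\lambda$ and $\omega_2^{(r)}(s)\ge w_\lambda-\epsilon-\lambda s$ for all $s>1$.
\end{lemma}

To estimate $w_\lambda$, we must turn approximately feasible points into points of $\cP$.

\begin{lemma}\label{lem:kashin}
With high probability,
\begin{equation}\label{eq:kashin}
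\|Z\|_*\le K(\|AZ\|_*+\gamma\|Z\|_\bnuc)\qquad\text{for all }Z\in\R^{np\times r}.
\end{equation}
One may always take $K=Cn\sqrt{\log(e/\alpha)}$. If $\alpha$ is bounded away from zero, one may take $K$ constant.

Suppose \eqref{eq:kashin} holds and $\lambda\ge c\gamma$, where $0<c\le1$. Let $\|P\|_2\le1$ and $A^TP=X+Y$, with $\max_j\|X_j\|_2\le\lambda$ and $\|Y\|_F\le c\epsilon^2\sqrt r/K$. Then $P$ is within Frobenius distance $3\epsilon\sqrt r$ of $\cP$.
\end{lemma}

These lemmas are proved in Appendices \ref{pf:uniform} and \ref{pf:kashin}.

\subsection{Certificates for a Positive Measurement Ratio}\label{sec:prop}

Suppose that $\alpha\to\alpha_0\in(0,1)$ and that $n$ is constant or tends to infinity. Then $\xi_r$ has bounded fourth moments and converges in law to a variable $\xi$ with $\E\xi^2=1$. When $n\to\infty$, the limit is $1$ in the exact case and follows the quarter-circle law in the relaxed case. Define $D,\phi,\Omega,T$ from $(\xi,\alpha_0)$ as in Definition \ref{def:limits}, and put
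\[
b(\theta)=\E[\xi(\xi-\theta)_+]/\alpha_0,\qquad d(\theta)=\E(\xi-\theta)_+/\alpha_0.
\]
Let $\theta_1\le\infty$ be the right endpoint of the support of $\xi$. On $[0,\theta_1)$, the function $b$ decreases strictly and continuously from $1/\alpha_0$ to $0$. Let $\theta_0$ solve $b(\theta_0)=1$. For $\theta\ge\theta_0$,
\begin{equation}\label{eq:phi}
\phi(\theta)^2=1-b(\theta)+\theta d(\theta)>0.
\end{equation}

\begin{proposition}\label{pro:amp}
Fix $\theta\in(\theta_0,\theta_1)$. Let $B$ be a Gaussian matrix with $m$ rows and $p$ or $p-1$ blocks of $n$ columns, and let $H\in\R^{m\times r}$ be an independent Gaussian matrix. On an enlarged probability space there are $P,X,Z$ with $\|P\|_2\le1$ and $\max_j\|X_j\|_2\le\gamma\theta$ such that
\begin{align*}
B^TP&\approx X,& \ip HP/r&=\phi(\theta)+o_P(1),\\
\phi(\theta)H-BZ&\approx(1-b(\theta))P,& \gamma\|Z\|_\bnuc/r&=d(\theta)+o_P(1).
\end{align*}
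\end{proposition}

The proof is in Appendix \ref{pf:amp}.

\subsection{Certificates from Rare Large Correlations}

The case $\alpha\to0$ and the measure $\omega_\binf$ are governed by the upper tail of $\xi_r$. In the next two lemmas, proved in Appendix \ref{pf:rare}, $q\to0$, $\kappa=\kappa_r(q)$, and $\epsilon\in(0,1/2)$ is fixed.

\begin{lemma}\label{lem:tail}
We have $n\kappa^2\asymp n+\log(1/q)$ and $\PP\{\|G_r\|_2>\kappa+u\}\le qe^{-nu^2/2}$ for $u\ge0$. Moreover, $\PP\{\xi_r>(1-\epsilon)\kappa\}/q\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:rare}
Suppose also that $pq\to\infty$ and $\gamma\kappa\to0$, and fix $\tau\in(0,1]$. Take $H,B$ from Lemma \ref{lem:test}, and let $V=H(H^TH)^{-1/2}$. There is a matrix $Z$, with each block $Z_j$ a function of $A_j^TV$, such that
\begin{enumerate}
\item $\gamma\kappa s_Z\le\tau/(1-2\epsilon)$ with high probability;
\item $\max_j\|Z_j\|_2=o(1/(pq\gamma\kappa))$ and $V^TBZ\approx\tau I$;
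\item $\E\|Z\|_F^2+\E\|BZ-\tau V\|_F^2=o(r/(pq\gamma^2\kappa^2))$.
\end{enumerate}
\end{lemma}

\section{Conclusions}\label{sec:concl}

We computed the goodness measures of block-sparsity recovery, and their semidefinite lower bounds, for large Gaussian matrices. The relaxation costs at most a factor of two in sparsity. With long blocks and $\alpha\to0$ it can cost exactly that: $\gamma s^*\to1$ and $\gamma s_*\to1/2$, so certifying $k$ blocks takes about $16nk^2$ measurements where the unrelaxed condition takes $4nk^2$. Our statements are asymptotic and concern real Gaussian entries. Rates of convergence, and the loss for the structured matrices used in radar, are not addressed here.

\section{Appendix: Proofs}

We use the following published facts. Here $\bar\Phi$ is the standard normal tail.
\begin{itemize}
\item[(G1)] If $a\ge b$, the singular values of an $a\times b$ matrix with independent $\mathcal N(0,1)$ entries lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$. Its expected norm is at most $\sqrt a+\sqrt b$ \cite{FR}.
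\item[(G2)] Let $f$ be a $1$-Lipschitz function of a standard normal vector, and let $u\ge0$. Then $\PP\{f\ge\E f+u\}\le e^{-u^2/2}$. If $\PP\{f>a\}=\bar\Phi(x)$, Gaussian isoperimetry gives $\PP\{f>a+u\}\le\bar\Phi(x+u)$ and $\PP\{f>a-u\}\ge\bar\Phi(x-u)$ \cite{LT}.
\item[(G3)] By Sudakov's inequality, a set of Gaussian width $w$ contains a $\rho$-net with at most $\exp(Cw^2/\rho^2)$ points \cite{LT}.
\item[(G4)] The singular values of $\sqrt n\,G_n$ have the law of those of a bidiagonal matrix with independent entries $\chi_n,\dots,\chi_1$ on the diagonal and $\chi_{n-1},\dots,\chi_1$ next to it \cite{DE}.
\item[(G5)] With high probability, $\|z\|_2\le C\|Az\|_2+C\sqrt{\log(e/\alpha)/m}\,\|z\|_1$ for all $z\in\R^{np}$. This robust form of the Kashin--Garnaev--Gluskin inequality follows from the restricted isometry property of order $cm/\log(e/\alpha)$; see \cite[Chapters 6, 9, and 10]{FR}.
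\end{itemize}

\subsection{Proof of Lemma \ref{lem:test}}\label{pf:test}

In the exact case, the vector $z=(e_1,-Z)$ satisfies $Az=R$, $\|z\|_\bone=s_Z$, and $\|z\|_\binf\ge1$. The deterministic claims follow on normalizing it.

In the relaxed case, stack $I$ on top of $-Z$ to form $Y$. Then $AY=R$ and $\|Y\|_\bnuc=ns_Z$. For every $P$,
\[
n=\sum_j\ip{\delta_{1j}I-Q_j^TP}{Y_j}+\ip P{QY}\le ns_Z\mu_1(P)+\ip P{QY}.
\]
The last term is at most $\nu(P)\sqrt n\,\|R\|_F$ if $Q=A$, and at most $\nu(P)\sqrt n\max_l\|A_l^TR\|_F$ if $Q=A^TA$. Now apply \eqref{eq:relaxed}. If $R=0$, then $\mu_1(P)\ge1/s_Z$ for all $P$, so $s_*\le s_Z$.

For \eqref{eq:testthr}, note that $\sigma_m(B)\ge c/\sqrt\alpha$ with high probability, by (G1) and \eqref{eq:regime}. The matrix $Z+B^+R$ has zero residual, and
\[
\|B^+R\|_\bnuc\le\sqrt{pr}\,\|B^+R\|_F\le C\sqrt r\,\|R\|_F/\gamma.
\]
Apply the case $R=0$ to this matrix. \qed

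\subsection{Proof of Lemma \ref{lem:uniform}}\label{pf:uniform}

Fix $i$ and condition on $A_j$, $j\ne i$. Let $\cP_i\supseteq\cP$ be obtained by omitting the $i$th block constraint. Let $F(H)$ be the Frobenius projection of $H/\epsilon$ onto $\cP_i$. It maximizes $\ip HP-\frac\epsilon2\|P\|_F^2$ over $\cP_i$, so
\[
\ip H{F(H)}\ge\max_{P\in\cP_i}\ip HP-\epsilon r/2.
\]
Also $F(HO)=F(H)O$ for every orthogonal $O\in\R^{r\times r}$. For Gaussian $H$, it follows that
\[
\E_H[H^TF(H)]=c_iI,\qquad c_i\ge w_\lambda-\epsilon/2.
\]
The inequality holds for every value of $A_i$.

Let $\bar H$ be the Frobenius projection of $H$ onto the spectral ball of radius $3$. For unit vectors $u,v$, the function $u^T\bar H^TF(H)v$ is $(1+3/\epsilon)$-Lipschitz in $H$. By (G1), $\PP\{\bar H\ne H\}\le2e^{-m/2}$ and $\E\|H-\bar H\|_2\to0$. Applying (G2) on $1/4$-nets for $u$ and $v$, we obtain
\begin{equation}\label{eq:conc}
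\PP_H\{\|H^TF(H)-c_iI\|_2>\epsilon/4\}\le e^{Cr-c(\epsilon)m}.
\end{equation}

In the relaxed case, apply \eqref{eq:conc} to $H=A_i$ and take a union bound over $i$, which \eqref{eq:regime} permits. There is nothing to prove if $w_\lambda\le\epsilon$. Otherwise $\sigma_n(A_i^TF(A_i))\ge w_\lambda-\epsilon$, and $P=F(A_i)(A_i^TF(A_i))^{-1}$ satisfies
\[
\|P\|_2\le\frac1{w_\lambda-\epsilon},\qquad \mu_i(P)\le\frac\lambda{w_\lambda-\epsilon}.
\]
Both claims follow.

In the exact case, apply \eqref{eq:conc} to $H=A_iv$ for all $i$ and all $v$ in an $\epsilon/12$-net of the unit sphere. There are at most $pe^{C(\epsilon)n}$ such pairs, and $\max_i\|A_i\|_2\le3$ with high probability. Hence every $i$ and every unit $v$ admit $P\in\cP_i$ with $\ip{A_iv}P\ge w_\lambda-\epsilon$. If $\|z_i\|_2=1$, the choice $v=z_i$ gives
\[
\|Az\|_2\ge\ip{Az}P\ge w_\lambda-\epsilon-\lambda\|z\|_\bone,
\]
which again proves both claims. \qed

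\subsection{Proof of Lemma \ref{lem:kashin}}\label{pf:kashin}

For the general value of $K$, apply (G5) to each column of $Z$, use $\|z\|_1\le\sqrt n\|z\|_\bone$, and sum over the columns.

Now let $\alpha$ be bounded away from zero, so that $\|A\|_2\le M$ with high probability for a constant $M\ge1$. Let $L$ be a large integer. For $1\le k\le n$, write $\bar k=\lceil k/L\rceil$. We claim that, with high probability, for all such $k$ and all isometries $U\in\R^{np\times k}$,
\begin{equation}\label{eq:flat}
\sigma_{\bar k}(AU)+p^{-1/2}\sum_j\sigma_{\bar k}(U_j)\ge1/L.
\end{equation}

Let $\mathcal U_k$ be the set of isometries for which the second term is at most $1/L$. Since $\bar k-1\le k/L$, we have $\|U_j\|_*\le\sqrt{k/L}\,\|U_j\|_F+k\sigma_{\bar k}(U_j)$. Therefore $\|U\|_\bnuc\le2k\sqrt{p/L}$ on $\mathcal U_k$.

Let $N\in\R^{np\times k}$ have independent $\mathcal N(0,1)$ entries, and put $a=L^{1/4}\sqrt n$. Then
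\[
\ip NU\le a\|U\|_\bnuc+\sqrt k\,\|S_a(N)\|_F,\qquad
\E\|S_a(N)\|_F^2\le\frac{pk\,\E\|N_1\|_2^4}{a^2}\le\frac{Cpkn}{\sqrt L}.
\]
So $\mathcal U_k$ has Gaussian width at most $Ck\sqrt{np}\,L^{-1/4}$. By (G3), for a large constant $L\ge32M^2$ it contains a $\sqrt k/(4M)$-net with at most $e^{mk/8}$ points.

For a fixed isometry, $m\|AU\|_F^2$ has the $\chi^2_{mk}$ law, so $\PP\{\|AU\|_F\le\sqrt k/2\}\le e^{-mk/4}$. A union bound over the nets and over $k$ shows that, with high probability, $\|AU\|_F\ge\sqrt k/4$ on every $\mathcal U_k$. Then
\[
k/16\le M^2k/L+k\,\sigma_{\bar k}(AU)^2,
\]
and hence $\sigma_{\bar k}(AU)\ge32^{-1/2}\ge1/L$. This proves \eqref{eq:flat}.

Given $Z$ and $k\le r$, let $U$ consist of the first $k$ left singular vectors of $Z$. Restricting $Z$ to its first $k$ right singular vectors shows that $\sigma_{\bar k}(FZ)\ge\sigma_k(Z)\sigma_{\bar k}(FU)$ for every matrix $F$. Apply this with $F=A$ and with the projections onto the blocks. By \eqref{eq:flat},
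\[
\sigma_k(Z)/L\le\sigma_{\bar k}(AZ)+p^{-1/2}\sum_j\sigma_{\bar k}(Z_j).
\]
Sum over $k$. Each value of $\bar k$ occurs at most $L$ times, and $p^{-1/2}\le\gamma$. Thus \eqref{eq:kashin} holds with $K=L^2$.

For the last assertion, note that at most $\epsilon^2r$ singular values of $Y$ exceed $c\epsilon/K$. Let $\Pi$ project onto the orthogonal complement of their right singular vectors. By \eqref{eq:kashin},
\[
\ip{Y\Pi}Z\le\epsilon(\|AZ\|_*+\lambda\|Z\|_\bnuc)\qquad\text{for all }Z.
\]
The Hahn--Banach theorem gives $Y\Pi=A^TP'+X'$ with $\|P'\|_2\le\epsilon$ and $\max_j\|X_j'\|_2\le\epsilon\lambda$. Since $A^T(P\Pi-P')=X\Pi+X'$, the matrix $(P\Pi-P')/(1+\epsilon)$ lies in $\cP$. The projection, the subtraction, and the rescaling each move the matrix by at most $\epsilon\sqrt r$. \qed

\subsection{Proof of Proposition \ref{pro:amp}}\label{pf:amp}

\emph{Step 1: the coefficients.} Let $W$ be a Gaussian matrix of the size of $B^TH$, and write $S=S_{\gamma\theta}$. Put
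\[
\beta=\E\ip W{S(W)}/r,\qquad \Psi(x)=\E\ip{S(W)}{S(W')}/r,
\]
where $W'$ is a copy of $W$ with entrywise correlation $x\in[0,1]$. The blocks of $W$ are copies of $\gamma G_r$. Hence $\beta\to b(\theta)\in(0,1)$ and $\Psi(1)\to1-\phi(\theta)^2$.

The Hermite expansion shows that $\Psi$ is a power series with non-negative coefficients, and $\Psi(0)=0$ because $S$ is odd. The Jacobian of a proximal map is symmetric with spectrum in $[0,1]$ almost everywhere. Gaussian integration by parts therefore gives
\[
\Psi'(1)=\frac{\E\|\nabla S(W)\|_F^2}{mr}\le\frac{\E\operatorname{div}S(W)}{mr}=\beta.
\]
Projecting $S(W)$ onto $W$ gives $\Psi'(0)\ge\beta^2r/\E\|W\|_F^2\ge c$. Define
\[
x_0=0,\qquad x_{k+1}=1-\Psi(1)+\Psi(x_k),\qquad a_k=\sqrt{x_{k+1}-x_k}.
\]
Since $c\le\Psi'\le\beta$, we have $0\le1-x_k\le\beta^k$ and $a_k^2\ge c^ka_0^2$. Also $a_0\to\phi(\theta)$ and $\sum_ka_k^2=1$.

\emph{Step 2: martingale increments.} Let $\Gamma_0,\Gamma_1,\dots$ be independent copies of $W$, and realize $W$ as $\sum_ka_k\Gamma_k$. Set
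\[
Z^k=\E[S(W)\mid\Gamma_0,\dots,\Gamma_{k-1}],\qquad \Delta_k=(Z^k-Z^{k-1})/a_k\quad(k\ge1).
\]
Then $Z^0=0$ and $\E\|Z^k\|_F^2=r\Psi(x_k)$, so $\E\|\Delta_k\|_F^2=r$. For fixed indices, we claim that
\begin{equation}\label{eq:gram}
\Delta_l^T\Delta_k\approx\delta_{lk}I,\qquad
\Gamma_l^T\Delta_k\approx\delta_{l,k-1}\frac{\beta a_{k-1}}{a_k}I\quad(0\le l<k).
\end{equation}

The construction commutes with right multiplication by orthogonal matrices, so the expectations of the left sides are multiples of $I$. Their traces follow from the martingale property and from $\E[\Gamma_l\mid W]=a_lW$. Each left side is a sum of at most $p$ independent block contributions. The spectral norm of each block of $\Gamma_l$ or $\Delta_k$ has fourth moment $O(\gamma^4)$. The mean squared Frobenius deviation is thus $O(pr\gamma^4)=O(r/p)$, proving \eqref{eq:gram}.

Moreover, $S(W)^TS(W)\preceq W^TW$, so $\E\|\Delta_k\|_2\le2\E\|W\|_2/a_k$. Hence $\Delta_k$, $\Gamma_k$, and $B$ all have spectral norm $O_P(1)$.

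\emph{Step 3: coupling with $B$.} We construct isometries $V_0,V_1,\dots$ and $U_1,U_2,\dots$, each with $r$ columns and with mutually orthogonal ranges within each list. A polar factor of $Y$ is an isometry $U$ with $Y=U(Y^TY)^{1/2}$. It satisfies $\|Y-U\|_F\le\|Y^TY-I\|_F$.

Let $V_0$ be the polar factor of $H$. As $r=o(m)$, (G1) gives $V_0\approx H$. Let $\Pi_k$ project onto the span of $U_1,\dots,U_k$, with $\Pi_0=0$, and let $\Pi_k'$ project onto the span of $V_0,\dots,V_k$. For $k=0,1,\dots$, perform the following steps.
\begin{enumerate}
\item Reveal $B^TV_k$ and set $\Gamma_k=(I-\Pi_k)B^TV_k+\Pi_k\tilde\Gamma_k$, where $\tilde\Gamma_k$ is a new independent Gaussian matrix.
\item Compute $\Delta_{k+1}$ from $\Gamma_0,\dots,\Gamma_k$. Let $U_{k+1}$ be a polar factor of $(I-\Pi_k)\Delta_{k+1}$, chosen so that $\Pi_kU_{k+1}=0$.
\item Reveal $BU_{k+1}$, and let $V_{k+1}$ be the polar factor of $-(I-\Pi_k')BU_{k+1}$.
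\end{enumerate}
Every direction is determined by information already revealed. By induction, the compression of $B$ to the complements of the queried row and column spaces remains conditionally Gaussian with its original variance. In particular, the $\Gamma_k$ are independent Gaussian matrices, and Step 2 applies.

We have $U_k\approx\Delta_k$ by induction. Indeed, $U_l^T\Delta_{k+1}\approx\Delta_l^T\Delta_{k+1}\approx0$ for $l\le k$. Thus $Y=(I-\Pi_k)\Delta_{k+1}$ satisfies $Y\approx\Delta_{k+1}$ and $Y^TY\approx I$. Also, (G1) gives $(I-\Pi'_{k-1})BU_k\approx-V_k$.

The range of $BU_l$ lies in the span of $V_0,\dots,V_l$. Hence $U_l^TB^TV_k=0$ for $l<k$, while $U_k^TB^TV_k\approx-I$. Since $\E\|\Pi_k\tilde\Gamma_k\|_F^2=kr^2/m=o(r)$, we obtain, with $\Delta_0=0$,
\begin{equation}\label{eq:BV}
B^TV_k\approx\Gamma_k-\Delta_k.
\end{equation}
For $l<k$, it follows that $V_l^TBU_k\approx(\Gamma_l-\Delta_l)^T\Delta_k$. By \eqref{eq:gram},
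\begin{equation}\label{eq:BU}
a_kB\Delta_k\approx\beta a_{k-1}V_{k-1}-a_kV_k.
\end{equation}

\emph{Step 4: summation.} For fixed $J$, let $P=\sum_{k=0}^Ja_kV_k$. Then $\|P\|_2\le1$ and $\ip HP/r=a_0+o_P(1)$. Summing \eqref{eq:BV} with weights $a_k$, and summing \eqref{eq:BU}, gives
\[
B^TP\approx\sum_{k=0}^Ja_k\Gamma_k-Z^J,\qquad a_0H-BZ^J\approx(1-\beta)P+\beta a_JV_J.
\]
Choose the remaining $\Gamma_k$, $k>J$, independently. The quantities
\[
a_J^2,\qquad \frac1r\E\Big\|W-\sum_{k\le J}a_k\Gamma_k\Big\|_F^2,\qquad \frac1r\E\|S(W)-Z^J\|_F^2
\]
are at most $C\beta^J$. Let $J\to\infty$ slowly enough that the approximations above persist, and put $Z=S(W)$ and $X=W-Z$. The first three assertions follow. The last follows from Chebyshev's inequality applied to the independent blocks of $S(W)$. \qed

\subsection{Proofs of Lemmas \ref{lem:tail} and \ref{lem:rare}}\label{pf:rare}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
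Let $\bar\Phi(x)=q$, so that $x\sim\sqrt{2\log(1/q)}$. Comparing $\|G_r\|_2$ with one column and with one entry, and using (G1) and (G2), we get
\begin{equation}\label{eq:kappa}
\max(c,x/\sqrt n)\le\kappa\le1+\sqrt{r/n}+\sqrt{2\log(1/q)/n}.
\end{equation}
This proves the first claim. The second follows from (G2), since $\bar\Phi(x+y)\le\bar\Phi(x)e^{-y^2/2}$ for $x,y\ge0$.

By (G2) and $\kappa\sqrt n\ge x$, we eventually have
\[
\PP\{\xi_r>(1-\epsilon)\kappa\}\ge\bar\Phi((1-\epsilon)x)/r\ge q^{1-\epsilon}/r.
\]
This proves the last claim when $r\le q^{-\epsilon/2}$. Along a subsequence with $r>q^{-\epsilon/2}$, we have $r=n\to\infty$ and $\log(1/q)=o(n)$, so $\kappa\le2+o(1)$. The quarter-circle law then bounds the probability away from zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rare}]
Put $\theta=(1-\epsilon)\kappa$, $\bar q=\PP\{\xi_r>\theta\}$, and
\[
\rho=\frac\tau{(p-1)\gamma\,\E[\xi_r1_{\xi_r>\theta}]}\le\frac\tau{(p-1)\gamma\theta\bar q}.
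\]
By Lemma \ref{lem:tail}, $\bar q/q\to\infty$. The matrices $A_j^TV/\gamma$, $j\ge2$, are independent copies of $G_r$ and are independent of $A_1$. Form $Z_j$ from $A_j^TV/\gamma$ by replacing the singular values above $\theta$ with $\rho$ and the others with zero. The bound on $\max_j\|Z_j\|_2$ is immediate.

The variables $\operatorname{rank}(Z_j)/r$ lie in $[0,1]$ and have mean $\bar q$, and $p\bar q\to\infty$. Hence $\|Z\|_\bnuc/r=(1+o_P(1))\rho(p-1)\bar q$, which gives part 1. Also
\[
\E\|Z\|_F^2=r\rho^2(p-1)\bar q\le\frac{Cr}{p\bar q\gamma^2\kappa^2}.
\]

By orthogonal invariance and the choice of $\rho$, $\E[V^TBZ]=\tau I$. Lemma \ref{lem:tail} gives
\[
\E[\xi_r^21_{\xi_r>\theta}]\le2\kappa^2\bar q+2\E(\|G_r\|_2-\kappa)_+^2\le C\kappa^2\bar q.
\]
Independence of the blocks then yields $\E\|V^TBZ-\tau I\|_F^2\le Cr/(p\bar q)$, which completes part 2.

Given $A_1$, the matrix $(I-VV^T)B$ is independent of $Z$. Thus $\E\|(I-VV^T)BZ\|_F^2\le\E\|Z\|_F^2$. Since $\gamma\kappa\to0$, these estimates give part 3.
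\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}\label{pf:two}

It suffices to show that every subsequence has a further subsequence along which the theorem holds. We may therefore assume either the setting of Section \ref{sec:prop} or $\alpha\to0$. In both cases, Lemma \ref{lem:test} with $Z=0$ gives $\sup_s\omega_2^{(r)}(s)\le1+o_P(1)$.

\emph{Positive measurement ratio.} The monotone functions $D_r$ converge uniformly to $D$. Hence $\phi_r\to\phi$ and $\Omega_r\to\Omega$ uniformly. The $\phi_r$ eventually vanish on a fixed neighborhood of zero, so $T_r\to T$ as well.

Where it is positive, $\phi$ is concave with derivative $t(\theta)=d(\theta)/\phi(\theta)$. By \eqref{eq:phi}, for $\theta\in[\theta_0,\theta_1)$,
\[
\Omega(t(\theta))=\phi(\theta)-\theta t(\theta)=\frac{1-b(\theta)}{\phi(\theta)}.
\]
The tangent at $\theta_0$ passes through the origin. Therefore
\begin{equation}\label{eq:T}
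T=t(\theta_0)=\phi(\theta_0)/\theta_0=\sqrt{d(\theta_0)/\theta_0}.
\end{equation}
As $\theta$ ranges over $(\theta_0,\theta_1)$, $t(\theta)$ takes every value in $(0,T)$.

Fix such a $\theta$, and let $\lambda=\gamma\theta$. Apply Proposition \ref{pro:amp} with $B=A$. By Lemma \ref{lem:kashin} with constant $K$, the resulting $P$ is within $o_P(\sqrt r)$ of $\cP$. Hence the non-negative variable $\max_{P\in\cP}\ip HP/r$ is at least $\phi(\theta)-o_P(1)$. Jensen's inequality and bounded convergence give $\E(\phi(\theta)-w_\lambda)_+\to0$. By Lemma \ref{lem:uniform},
\[
\omega_2^{(r)}(t(\theta)/\gamma)\ge\Omega(t(\theta))-o_P(1),\qquad
\gamma s^{(r)}\ge\phi(\theta)/\theta-o_P(1).
\]

Next apply Proposition \ref{pro:amp} to the pair $H,B$ of Lemma \ref{lem:test}, and use the test matrix $Z/\phi(\theta)$. For each fixed $t>t(\theta)$,
\[
\omega_2^{(r)}(t/\gamma)\le\Omega(t(\theta))+o_P(1),\qquad
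\gamma s^{(r)}\le t(\theta)+C\,\Omega(t(\theta))+o_P(1).
\]
Letting $\theta\downarrow\theta_0$ gives $\gamma s^{(r)}\to T$. The function $\Omega$ is continuous, with $\Omega(0)=1$ and $\Omega(T)=0$. The bounds therefore give $\omega_2^{(r)}(t/\gamma)\to\Omega(t)$ for each $t\in(0,T)$, and monotonicity makes the convergence uniform.

\emph{Vanishing measurement ratio.} Take $q=\alpha$, $\kappa=\kappa_r(\alpha)$, and $\ell=n+\log(1/\alpha)\to\infty$. Then $pq\gamma^2=1$. Eventually $1/\alpha\le p$, so $\gamma\kappa\asymp\sqrt{\ell/m}\to0$. For fixed $\epsilon\in(0,1/2)$, Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:Dtail}
D_r((1+\epsilon)\kappa)/\alpha\le2e^{-c\epsilon^2\ell},\qquad D_r((1-2\epsilon)\kappa)/\alpha\to\infty.
\end{equation}
Thus $\phi_r((1+\epsilon)\kappa)\to1$, and eventually $\phi_r=0$ below $(1-2\epsilon)\kappa$. It follows that $\kappa T_r\to1$ and $\sup_t|\Omega_r(t)-(1-\kappa t)_+|\to0$.

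Let $\lambda=(1+\epsilon)\gamma\kappa$, and let $P$ be the polar factor of a Gaussian $H$ independent of $A$. Then $A^TP$ is Gaussian, and \eqref{eq:Dtail} gives $\E\|S_\lambda(A^TP)\|_F^2\le2re^{-c\epsilon^2\ell}$. Lemma \ref{lem:kashin} applies with $K\le C\ell^{3/2}$, so $P$ is within $o_P(\sqrt r)$ of $\cP$. Since $\ip HP/r=1+o_P(1)$, we get $w_\lambda\ge1-o_P(1)$ as before. Lemma \ref{lem:uniform} gives, uniformly in $s$,
\[
\omega_2^{(r)}(s)\ge1-(1+\epsilon)\gamma\kappa s-o_P(1),\qquad \gamma\kappa s^{(r)}\ge(1+\epsilon)^{-1}-o_P(1).
\]

Conversely, take $Z$ from Lemma \ref{lem:rare}. Since $\|H-V\|_2=O_P(\gamma)=o_P(1/\kappa)$, part 3 of that lemma gives
\[
\|H-BZ\|_F/\sqrt r=1-\tau+o_P(1/\kappa).
\]
By Lemma \ref{lem:test}, $\omega_2^{(r)}(s)\le1-\tau+o_P(1)$ whenever $\gamma\kappa s\ge\tau/(1-2\epsilon)$. With $\tau=1$, \eqref{eq:testthr} gives $\gamma\kappa s^{(r)}\le(1-2\epsilon)^{-1}+o_P(1)$. Let $\tau$ run over a fine finite grid and let $\epsilon\downarrow0$. \qed

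\subsection{Proof of Theorem \ref{thm:inf}}\label{pf:inf}

Put $\ell=n+\log p$, $s_0=\sqrt{m/\ell}=pq$, and $\kappa=\kappa_r(q)$. We have $s_0\to\infty$ and $s_0\le\sqrt p$. Hence $\log(1/q)\asymp\log p$, $n\kappa^2\asymp\ell$, and $\gamma\kappa\asymp1/s_0$. Let $M=A^TA-I$. By (G1) and a union bound, with high probability
\begin{equation}\label{eq:coh}
\max_{i,j}\|M_{ji}\|_2\le C/s_0.
\end{equation}
In particular, $\max_i\|A_i\|_2=1+o_P(1)$.

\emph{Lower bounds.} Fix $\epsilon\in(0,1/2)$. Let $Y=I$ in the relaxed case, and let $Y$ be a unit vector in the exact case. Condition on $A_i$, with $\|A_i\|_2\le1+\epsilon$. The events $\|M_{ji}Y\|_2>(1+\epsilon)^2\gamma\kappa$, $j\ne i$, are independent. By Lemma \ref{lem:tail}, each has probability at most $qe^{-c\epsilon^2\ell}$. For large dimensions, the probability that at least $\epsilon s_0$ of them occur is at most
\[
(e^{1-c\epsilon^2\ell}/\epsilon)^{\epsilon s_0}.
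\]
As $s_0\to\infty$, this permits a union bound over $i$ and, in the exact case, over an $\epsilon$-net of unit vectors. Use \eqref{eq:coh} to bound the exceptional terms and to pass from the net to the sphere. With high probability, for a deterministic $\lambda=(1+O(\epsilon))\gamma\kappa$ and all $i,Y$,
\begin{equation}\label{eq:excess}
\sum_{j\ne i}(\|M_{ji}Y\|_2-\lambda)_+\le C\epsilon.
\end{equation}

In the exact case, let $\|z_i\|_2=\|z\|_\binf=1$ and $\|z\|_\bone\le s$. Taking $Y=z_i$, we obtain
\[
\|A^TAz\|_\binf\ge\ip{A_iz_i}{Az}\ge1-C/s_0-\lambda s-C\epsilon.
\]

In the relaxed case, let $E_i$ have $i$th block $I$ and all other blocks zero. Let $F$ have blocks $F_i=M_{ii}$ and $F_j=S_\lambda(M_{ji})$ for $j\ne i$. By \eqref{eq:coh} and \eqref{eq:excess}, $\nu(F)=O(\epsilon)$. For $P=E_i-F$,
\[
A^TAP-E_i=(ME_i-F)-MF.
\]
Thus $\mu_i(P)\le\lambda+O(\epsilon/s_0)=(1+O(\epsilon))\gamma\kappa$ and $\nu(P)\le1+O(\epsilon)$. Insert these estimates into \eqref{eq:relaxed}. Letting $\epsilon\downarrow0$ proves both lower bounds, uniformly in $s$.

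\emph{Upper bounds.} Take $Z$ from Lemma \ref{lem:rare}, and let $R=H-BZ$. Then $\max_j\|Z_j\|_2=o(1)$, $\E\|Z\|_F^2=o(rs_0)$, and $\|R\|_F=O_P(\sqrt{rs_0})$.

For the first block, $VV^TR\approx(1-\tau)V$. Conditioning on $A_1$ and $V^TB$ gives
\[
\E\|A_1^T(I-VV^T)BZ\|_F^2\le\gamma^2\E\|Z\|_F^2=o(r).
\]
Hence $\|A_1^TR\|_F/\sqrt r\le1-\tau+o_P(1)$.

For $l\ge2$, the matrix $R^{(l)}=R+A_lZ_l$ is independent of $A_l$. By (G2), with probability at least $1-p^{-2}$,
\[
\|A_l^TR^{(l)}\|_F\le\frac{\sqrt n+2\sqrt{\log p}}{\sqrt m}\,\|R^{(l)}\|_F.
\]
Uniformly in $l$, the right side is $O_P(\sqrt{r/s_0})$, and $\|A_l^TA_lZ_l\|_F=o_P(\sqrt r)$. So $\max_{l\ge2}\|A_l^TR\|_F=o_P(\sqrt r)$.

Lemma \ref{lem:test} now gives $\omega_\binf^{(r)}(s)\le1-\tau+o_P(1)$ whenever $\gamma\kappa s\ge\tau/(1-2\epsilon)$. The choice $Z=0$ gives the bound $1+o_P(1)$ for all $s$. A fine grid of values of $\tau$, with $\epsilon\downarrow0$, completes the proof. \qed

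\subsection{Proofs of the Results in Section \ref{sec:loss}}\label{pf:loss}

\begin{proof}[Proof of Proposition \ref{pro:compare}]
The function $f(x)=(\sqrt x-\theta)_+^2$ is convex and vanishes at zero. The diagonal entries of $G_n^TG_n$ are distributed as $\xi_1^2$. By Jensen's inequality,
\[
nD_n(\theta)=\E\operatorname{tr}f(G_n^TG_n)\ge nD_1(\theta).
\]
For $n\ge2$, with positive probability $G_n^TG_n$ is not diagonal and has its spectrum in $(\theta^2,\infty)$, where $f$ is strictly convex. The inequality is therefore strict.

Next, $nD_n(2\theta)$ is the expected squared Frobenius distance from $G_n$ to the spectral ball of radius $2\theta$. Replace $G_n$ by its bidiagonal model (G4), and truncate each entry at $\theta$. The truncated matrix has norm at most $2\theta$. Pair the diagonal entry with $k$ degrees of freedom with the off-diagonal entry with $n-k$. This gives
\[
nD_n(2\theta)\le\E f(\chi_n^2/n)+\sum_{k=1}^{n-1}\E\big[f(\chi_k^2/n)+f(\tilde\chi_{n-k}^2/n)\big].
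\]
Convexity and $f(0)=0$ imply $f(x)+f(y)\le f(x+y)$. The sum $\chi_k^2+\tilde\chi_{n-k}^2$ has the $\chi_n^2$ law, so the right side is at most $nD_1(\theta)$. We conclude that $\phi_n(\theta)\le\phi_1(\theta)\le\phi_n(2\theta)$, which gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
The inequality $\uo_\diamond\le\omega_\diamond$ is from \cite{TN}. The claims for $s^*$ and $\omega_2$ follow from Theorem \ref{thm:two} and Proposition \ref{pro:compare}.

For $\omega_\binf$, (G4) gives $\PP\{\|G_n\|_2>2\theta\}\le2n\PP\{\xi_1>\theta\}$. Take $q$ from Theorem \ref{thm:inf} and $\theta=(1+\epsilon)\kappa_1(q)$. By Lemma \ref{lem:tail}, the right side is at most $2nq\exp(-c\epsilon^2(n+\log(1/q)))=o(q)$. Hence $\kappa_n(q)\le(2+o(1))\kappa_1(q)$, and Theorem \ref{thm:inf} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
Part 1 follows from the strict inequality in Proposition \ref{pro:compare}, because the supremum defining $T_n$ at $\alpha_0$ is attained, by \eqref{eq:T}.

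In part 2, the exact case has limit law concentrated at $1$. Equation \eqref{eq:T} gives $T=(1-\alpha_0)^{-1/2}$, and maximizing $\sqrt{1-(1-\theta)^2/\alpha_0}-t\theta$ gives the stated profile. Applying \eqref{eq:T} to the quarter-circle law gives $\Lambda$. Since $1-\alpha_0=\E[\xi\min(\xi,\theta_0)]$,
\[
\Lambda(\alpha_0)^{-2}=\E[\xi\min(\xi/\theta_0,1)]\cdot\frac{\E(\xi-\theta_0)_+}{\E[\xi(\xi-\theta_0)_+]}.
\]
The first factor decreases in $\theta_0$. The second is the reciprocal of the mean of $\xi$ under the weight $(\xi-\theta_0)_+$. That mean increases in $\theta_0$, because for $\theta'>\theta$ the ratio $(x-\theta')_+/(x-\theta)$ is non-decreasing on $x>\theta$. The product tends to $(\E\xi)^2=(8/(3\pi))^2$ as $\theta_0\downarrow0$, and to $1/4$ as $\theta_0\uparrow2$. Over the same range, $\alpha_0$ decreases from $1$ to $0$.

For parts 3 and 4, let $q\to0$. If $\log(1/q)=o(n)$, then $\kappa_1(q)\to1$ and $\kappa_n(q)\to2$. Here the upper bounds come from \eqref{eq:kappa}, and the lower bounds from the limit laws of $\xi_r$. If $n=o(\log(1/q))$, then \eqref{eq:kappa} shows that both quantiles are asymptotic to $\sqrt{2\log(1/q)/n}$. Part 3 follows because $T_r\sim1/\kappa_r(\alpha)$ when $\alpha\to0$. Part 4 follows from Theorem \ref{thm:inf}, where $\log(1/q)\asymp\log p$.
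\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:welch}]
The orthogonal projection $\Pi$ onto the kernel of $A$ has trace at least $np(1-\alpha)$. Some diagonal block $\Pi_{ii}$ therefore has a unit eigenvector $v$ with eigenvalue $\beta\ge1-\alpha$. The kernel vector $z=\Pi(e_i\otimes v)$ satisfies $z_i=\beta v$ and $\|z\|_2^2=\beta$. By the Cauchy--Schwarz inequality,
\[
s^*\le\frac{\|z\|_\bone}\beta\le1+\sqrt{(p-1)(1-\beta)/\beta}\le1+\sqrt{(p-1)\alpha/(1-\alpha)}.\qedhere
\]
\end{proof}

\end{document}
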